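# Planning in deterministic systems with i.i.d. rewards: the optimal regret exponent over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, planning in a deterministic system with discount factor $\gamma$ takes a number of model calls exponential in the horizon $H=1/(1-\gamma)$. We determine the cost when the look-ahead tree is random. The number of actions is fixed, and the rewards are i.i.d. with a bounded density on $[0,1]$. A planner grows the tree from the root by $n$ expansions and then returns an action. For $H\to\infty$ and $\log n=o(H)$, we find the smallest expected regret that any planner can achieve, to first order in the exponent. It stays bounded away from zero until $\log n$ reaches an explicit multiple of $H^{1/3}(\log H)^{2/3}$. Beyond that point it equals $H^{1/3}\exp(-(a+o(1))(\log n)^{3/2}/\sqrt H)$ for an explicit $a$. Beam search attains this regret without knowing the reward law, whereas optimistic and uniform planning keep a constant regret until $n$ is exponential in $H$.

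## 1 Introduction

Hren and Munos [HM08] asked how a limited number of calls to a deterministic model should be spent on the look-ahead tree in order to choose a good first action. They proposed optimistic planning and bounded its regret in terms of the branching factor of the near-optimal nodes. Later analyses kept this form [BM10, Mun14, BGHV19].

These bounds describe a growing budget at a fixed discount factor. They leave open the dependence on the horizon $H=1/(1-\gamma)$, which is the main obstacle to look-ahead planning. In the worst case this dependence is exponential [KMN02, HM08]; see [Bel26] for a recent lower bound under regularity assumptions. The standard hard instances hide a reward at the end of an uninformative tree, so they say little about trees whose rewards carry information at every step.

We answer the question of [HM08] for the classical model of such trees, in which the rewards are drawn independently. Assume a fixed number of actions and i.i.d. rewards with a bounded density on $[0,1]$. With two constants $\theta,\sigma$ defined in Section 2, put

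$$\Lambda=\frac{4\sqrt2}{3\theta\sigma}\,\frac{(\log n)^{3/2}}{\sqrt H}. \tag{1}$$

Let $H\to\infty$ with $\log n=o(H)$. Our main result is that the **optimal expected regret**, over all planners that grow the tree from the root, has a sharp threshold. It is at least a constant when $\limsup\Lambda/\log H<1/3$, and it equals $H^{1/3}e^{-(1+o(1))\Lambda}$ when $\Lambda\ge\frac13\log H$. In particular, a small constant regret costs

$$n=\exp\Big((1+o(1))\big(\theta^2\sigma^2H\log^2H/32\big)^{1/3}\Big)$$

expansions. Beam search achieves this, while optimistic planning needs $e^{cH}$ expansions. We also prove a non-asymptotic comparison for independent rewards whose law depends only on the depth. With high probability, a beam slightly wider than $n$ finds a plan at least as good as any that a given $n$-expansion planner finds within the same depth.

The reason is that the optimal path passes through states of exceptionally high value. If one of them has rarity $p$, no planner is likely to expand it with much fewer than $1/p$ expansions. Conversely, a beam somewhat wider than $1/p$ loses the optimal path only at a state rarer than $p$. The main work is to identify the rarest state on that path.

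Search in trees with independent costs goes back to [KP83] and [Ald92]. Without discounting, Pemantle [Pem09] bounded from below the cost of finding a path with nearly optimal average reward. He did so by counting encounters with exceptional subtrees, and our Proposition 1 is his idea. The loss per step of an undiscounted beam was determined in [BG10].

Discounted sums form a branching random walk with decreasing variance [Ath85]. For walks and diffusions with time-dependent variance, cube-root corrections to the maximum are known [Mal15, MZ16], as is the first-order algorithmic threshold [ABM20]. The closest work is [LM24], which computes the value reached by a beam in the Brownian model and finds a transition when the logarithm of the width is of cube-root order. The first action depends on much finer differences in value, of order one. To our knowledge, neither the regret curve above nor its optimality among all planners was known. The walk that appears in our proof is of the area-tilted kind studied in [FS05, ISV15], and a $\log^{2/3}$ factor in the maximal height is known for related interfaces [GG21].

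Section 2 sets up the model and Section 3 presents beam planning. Section 4 studies the optimal path, and Section 5 derives the regret bounds.

## 2 Planning in a random tree under a finite budget

There are $K\ge2$ actions. A node $i$ is a finite sequence of actions, of length $|i|$, and distinct nodes are distinct states. The transition into $i$ has reward $r_i\in[0,1]$. Let $u_i$ be the discounted sum of rewards from the root to $i$, and let $V_i\in[0,H]$ be the optimal value of the state $i$. The value of a first action $a$ is $Q^*(a)=r_a+\gamma V_a$.

Expanding a node *generates* its $K$ children and reveals their rewards. The generated nodes that are not yet expanded form the *frontier*. A *planner* $\mathcal A$ first expands the root and then repeatedly expands a frontier node. It may be randomized, and it may know $n$, $\gamma$ and the law of the rewards. After $n$ expansions it returns an action $\mathcal A(n)$. As in [HM08], its regret is

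$$R_{\mathcal A}(n)=\max_aQ^*(a)-Q^*(\mathcal A(n)).$$

The rewards are drawn once, so each realization is a deterministic system. Probabilities refer to this draw and to the planner's own randomness.

**Proposition 1.** *Suppose the rewards are independent. Given the history of a planner at any round, the subtrees below the frontier nodes are independent and have their prior laws. Hence, if each node is "exceptional" with probability at most $p$, according to a rule that depends only on the subtree below it, then the planner expands an exceptional node with probability at most $np$.*

*Proof.* A history constrains only the planner's randomness and the rewards already revealed. This gives the first claim, and a union bound over the rounds gives the second. □

The same proof allows the rule to use independent auxiliary labels attached to the node and its descendants.

In Sections 4 and 5 we make the following assumption.

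**Assumption A.** The rewards are i.i.d. with a bounded density on $[0,1]$. This density and $K$ are fixed, and $H\to\infty$.

Let $\psi(t)=\log(K\,\mathbb Ee^{tr})$. Since $r$ has no atom, $t\psi'(t)-\psi(t)$ increases from $-\log K$ to $+\infty$ on $[0,\infty)$. Let $\theta$ be its zero, and set

$$\bar r=\psi'(\theta)\in(0,1),\qquad\sigma^2=\psi''(\theta).$$

## 3 Beam planning

### 3.1 The algorithm

A *beam of width $w$ and depth $D$* starts from $B_0=\{\text{root}\}$. For $t=1,\dots,D$, it expands the nodes of $B_{t-1}$ and keeps as $B_t$ the $w$ children with the highest $u$-values, or all of them if there are fewer. We call $B_t$ *full* if $|B_t|=w$. This is ordinary beam search, and it uses at most $wD$ expansions. Doubling the width gives an anytime planner.

**Algorithm 1.** Beam planning $\mathcal A_B$

> **for** $w=1,2,4,\dots$, until the budget runs out, **do**
> &nbsp;&nbsp;&nbsp;&nbsp;run a beam of width $w$ and depth $D_w=\lceil H\log^2(Hw)\rceil$
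> **return** the first action of a generated node with the highest $u$-value

### 3.2 Analysis

Our first result compares the plans found on the same realization of the tree. It holds for every discount factor.

**Theorem 1.** *Suppose the rewards are independent, with a law on $[0,1]$ that depends only on the depth. Fix a planner with $n$ expansions, a depth $D$ and $\delta\in(0,1)$, and let $w\ge(2n/\delta)\log(2D/\delta)$. With probability at least $1-\delta$, the beam of width $w$ and depth $D$ satisfies $\max_{i\in B_D}u_i\ge u_j$ for every node $j$ of depth at most $D$ that the planner generates.*

*Proof.* Put $p=\delta/(2n)$. We define truncated values $\tilde V_i$ and marks by backward induction. Nodes of depth $D$ are unmarked and have $\tilde V_i=0$. For $|i|<D$, let

$$\tilde V_i=\max_{j\text{ child of }i}\big(r_j+\gamma\tilde V_j\mathbf 1\{j\text{ unmarked}\}\big).$$

Mark $i$ if $\tilde V_i$ falls in the top fraction $p$ of its distribution, breaking ties with an independent uniform label. At each depth less than $D$, the marks are then independent and have probability $p$. At a given depth, every marked node has a truncated value at least as large as that of every unmarked node.

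By Proposition 1, with probability at least $1-\delta/2$ the planner expands no marked node. In that case every node $j$ of depth at most $D$ that it generates has only unmarked strict ancestors, so $u_j\le\tilde V_{\rm root}$.

The set $B_t$ is independent of the marks at depth $t$. So with probability at least $1-De^{-pw}\ge1-\delta/2$, every full $B_t$ with $t<D$ contains a marked node. We claim that on this event

$$\Phi_t=\max_{i\in B_t}(u_i+\gamma^t\tilde V_i)$$

is nondecreasing. Indeed, some child $j$ of a node of $B_t$ satisfies $\Phi_t=u_j+\gamma^{t+1}\tilde V_j\mathbf 1\{j\text{ unmarked}\}$. If $j\in B_{t+1}$, then $\Phi_{t+1}\ge\Phi_t$. Otherwise $B_{t+1}$ is full and all its nodes have $u$-value at least $u_j$. If $j$ is marked or $t+1=D$, any of these nodes proves the claim. In the remaining case a marked one does.

Thus $\max_{i\in B_D}u_i=\Phi_D\ge\Phi_0=\tilde V_{\rm root}$. □

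**Remark 1.** Rewards beyond depth $D$ contribute at most $H\gamma^D$. So, at constant confidence and up to a loss $\epsilon$ in the value of the plan, no planner saves more than a factor $O(D\log D)$ over beam search, where $D=\lceil H\log(H/\epsilon)\rceil$. This does not yet settle the regret, since a planner might guess the first action without finding a good plan.

## 4 The optimal path

From now on Assumption A holds, and all statements are for $H$ large enough. The positive constants $c,C$ may change from line to line. They may depend on $K$, on the reward law and on parameters declared fixed, but not on $H$. We use the scales

$$\ell=H^{1/3},\qquad N=\lceil\ell^2\rceil,\qquad L=\log^2H.$$

A *block* is a stretch of $N$ time steps.

### 4.1 The law of the value

Put $\xi_i=r_i-\bar r$ and $Y_i=V_i-\bar rH$. Then $K\,\mathbb Ee^{\theta\xi}=1$, and the Bellman equation reads $Y_i=\max_j(\xi_j+\gamma Y_j)$, the maximum being over the children of $i$.

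Let $F$ be the distribution function of $Y$, let $G=1-F$, and let $m$ be a median. Since $\xi$ has a bounded density $\nu$, the Bellman equation shows that $Y$ has a continuous, compactly supported density $f$, with

$$f(y)=K\gamma^{-1}F(y)^{1-1/K}\;\mathbb Ef\big((y-\xi)/\gamma\big). \tag{2}$$

**Lemma 1.**

(a) *For integers $j\ge0$, $G(m+j)\le2^{-j}$ and $F(m-j)\le2^{-2^j}$.*

(b) *Let $M$ be the supremum of the undiscounted sums of the $\xi_i$ along finite paths from the root. Every discounted sum of the $\xi_i$ along a path from the root is at most $M$, and $G(y)\le\mathbb P(M>y)\le e^{-\theta y}$.*

(c) *We have $G(0)>0$. There is a constant $h>0$ such that, for each fixed $B$, $G(y+B)\ge c\,G(y)$ for all $y\le hH$.*

*Proof.* (a) We argue in the manner of [DH91]. A node with children $j,j'$ has value at least $\max(V_j,V_{j'})-1$. Hence $F(y-1)\le F(y)^2$. Iterating from $F(m)=1/2$ in both directions gives the two bounds.

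(b) By summation by parts, a discounted sum is a convex combination of undiscounted partial sums. If $s_i$ is the undiscounted sum up to $i$, then $\sum_{|i|=t}e^{\theta s_i}$ is a nonnegative martingale of mean one. The maximal inequality gives the tail bound.

(c) Choose $h$ with $\mathbb P(\xi\ge4h)>0$. Considering one child gives $G(y+2h)\ge\mathbb P(\xi\ge4h)\,G(y)$ for $y\le2hH$. Both claims follow by iteration. □

### 4.2 A weighted random walk

Almost surely there is a unique optimal path $i_0,i_1,\dots$ from the root. Write $y_t=Y_{i_t}$. The Bellman equation gives $|y_{t+1}-y_t|\le1$.

Let $\tilde\xi_1,\tilde\xi_2,\dots$ be i.i.d. with density $Ke^{\theta s}\nu(s)$. They lie in $[-1,1]$ and have mean $0$ and variance $\sigma^2$. Define

$$\rho(y)=e^{\theta\gamma y}f(y),\qquad\bar\rho=\max\rho,\qquad\omega(y)=\gamma^{-1}F(y)^{1-1/K}e^{-\theta y/H},$$

$$Z_{t+1}=(Z_t-\tilde\xi_{t+1})/\gamma,\qquad W_t=\prod_{k<t}\omega(Z_k).$$

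We call $Z$ the *walk*, and write $\tilde{\mathbb E}_y$ when $Z_0=y$. Equation (2) becomes $\rho(y)=\omega(y)\tilde{\mathbb E}_y\rho(Z_1)$, so $W_t\rho(Z_t)$ is a martingale.

A given node lies on the optimal path exactly when, at each step leading to it, the chosen child beats its $K-1$ independent siblings. Summing over the $K^t$ nodes of depth $t$ shows that $(y_0,\dots,y_t)$ has density

$$f(y_t)\prod_{k<t}K\,F(y_k)^{1-1/K}\,\nu(y_k-\gamma y_{k+1}).$$

So $(y_t)$ is a homogeneous Markov chain with initial density $f$. We call it the *chain*. Its transition density from $y$ to $y'$ is that of the walk multiplied by $\omega(y)\rho(y')/\rho(y)$. Hence, for a stopping time $\tau$ and an event $E\subset\{\tau<\infty\}$ determined by time $\tau$,

$$\mathbb P_y(E)=\tilde{\mathbb E}_y[W_\tau\rho(Z_\tau);E]\,/\,\rho(y). \tag{3}$$

For $k\le N$, the variable $Z_k-\gamma^{-k}Z_0$ is a sum of the $-\tilde\xi_j$ with weights in $[1,1+O(1/\ell)]$. We use two standard consequences.

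- **(I)** With time scaled by $N$ and space by $\ell$, this process converges to Brownian motion of variance $\sigma^2$. Also, $\gamma^{-k}Z_0=Z_0+O(1)$ when $Z_0=O(\ell)$.
- **(II)** At each fixed positive rescaled time, the convergence holds in total variation.

Fact (II) follows from the local limit theorem for densities [Fel71, XV.5]. The weights do not affect its proof: by Hölder's inequality, the tail of the Fourier integral is at most that of the unweighted sum.

The definition of $\omega$ and Lemma 1(a) give

$$\log\omega(y)\le\frac{2-\theta y}{H}\ \text{ for all }y,\qquad\log\omega(y)=\frac{-\theta y+O(1)}{H}\ \text{ for }y\ge m+L/3. \tag{4}$$

**Lemma 2.** *We have $-C\ell\le m\le C$. Moreover $\omega\le3/4$ on $(-\infty,m]$, and $\log\omega(y)\le(C-\theta y_+/\ell)/\ell^2$ for all $y$. In particular, any product of at most $N$ values of $\omega$ is bounded by a constant $C_1$.*

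*Proof.* Lemma 1(b) gives $m\le(\log2)/\theta$.

For the lower bound, put $g(y)=e^{\theta\gamma y}G(y)$. The event that exactly one child has $\xi_j+\gamma Y_j>y$ shows that

$$G(y)\ge KF(y)^{1-1/K}\,\mathbb EG((y-\xi)/\gamma).$$

Equivalently, $g(y)\ge\gamma\omega(y)\tilde{\mathbb E}_yg(Z_1)$.

Fix $A>1$, suppose $m\le-(A+3)\ell$, and let $J=[-(A+1)\ell,-A\ell]$. By (I), a walk started in $J$ stays within distance $\ell$ of $J$ for one block and ends in $J$ with probability at least some $p_0>0$ that does not depend on $A$. On this event $\gamma^NW_N\ge\frac12e^{\theta(A-1)}$, by (4). Therefore

$$\min_Jg\ge\tfrac12p_0e^{\theta(A-1)}\min_Jg.$$

Since $\min_Jg>0$ by Lemma 1(c), this is impossible for large $A$. Hence $m\ge-C\ell$.

For $m-j-1<y\le m-j$ with $j\ge0$, Lemma 1(a) now gives $\omega(y)\le(1+o(1))(2^{-1/2}e^{\theta/H})^{j+1}\le3/4$. For $y>m$, the remaining bound follows from (4). □

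The walk therefore meets a wall near $m$ and is penalized in proportion to its height. The next lemma shows that $\rho$ is comparable to its maximum at heights of order $\ell$.

**Lemma 3.** *Fix $\alpha\in(0,1/2]$. For any fixed $\delta$ small enough and $A$ large enough, the interval $I=[m+\delta\ell,A\ell]$ contains $[\ell/2,3\ell]$, and:*

(a) *$\tilde{\mathbb E}_y[W_N;Z_N\notin I]\le\alpha$ for all $y$;*

(b) *$\rho\ge c\bar\rho$ on $I$;*

(c) *$\rho\ge c\bar\rho/\ell$ on $[m+L,m+\delta\ell]$.*

*Proof.* (a) Recall that $W_N\le C_1$. There are three ways to end outside $I$.

First, $|Z_N-m|\le\delta\ell$ has probability at most $C\delta+o(1)$, uniformly in $y$, by (II).

Second, suppose $Z_N<m-\delta\ell$. Since $Z_k-m\le\gamma(Z_{k+1}-m)+2$, the preceding $\lfloor\delta\ell/4\rfloor$ positions lie below $m$. Thus $W_N=o(1)$ by Lemma 2.

Third, suppose $Z_N>A\ell$. By (I), we can fix $B$ so that $\max_{k\le N}|Z_k-\gamma^{-k}y|\le B\ell$ except with probability $\alpha/(4C_1)$. Outside this exception, $Z_k\ge(A-3B)\ell/2$ for all $k\le N$, and so $W_N\le2e^{-\theta(A-3B)/2}$.

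Taking $\delta$ small and $A$ large proves (a).

(b) The martingale property and (a) give $\bar\rho\le\bar\rho/2+C_1\max_I\rho$. So $\rho(y^*)\ge\bar\rho/(2C_1)$ for some $y^*\in I$.

Put $\varepsilon=1/(12C_1)$ and $k=\lfloor sN\rfloor$, with $s>0$ small and fixed. With probability close to one, a walk started at $y\in I$ stays within $\delta\ell/2$ of $y$ up to time $k$, and then $|\log W_k|\le Cs$. Since $W_k\le C_1$ always, we can choose $s$ so that $\tilde{\mathbb E}_y|W_k-1|\le\varepsilon$. Hence

$$|\rho(y)-\tilde{\mathbb E}_y\rho(Z_k)|\le\varepsilon\bar\rho\qquad(y\in I).$$

By (II), there is a fixed $\delta'\in(0,1)$ such that the laws of $Z_k$ from $y$ and from $y^*$ are within $\varepsilon$ in total variation whenever $|y-y^*|\le\delta'\ell$. Thus $\rho\ge\bar\rho/(4C_1)$ on an interval $J\subset I$ of length $\delta'\ell$.

By (I), from any point of $I$ the walk stays in $[m+\delta\ell/2,(A+1)\ell]$ for one block and ends in $J$ with probability at least $c$. On this event $W_N\ge c$. The martingale property now gives (b).

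(c) Take $\delta\le\sigma/4$ and $y\in[m+L,m+\delta\ell]$. Let $Z'_k=y-\tilde\xi_1-\dots-\tilde\xi_k$, and let $\tau$ be its exit time from $(m+L/2,m+2\delta\ell)$. Put $z=y-m-L/2\ge L/2$.

By optional stopping, the exit is at the top with probability at least $z/(2\delta\ell)$, and $\sigma^2\tilde{\mathbb E}\tau\le(z+1)\,2\delta\ell$. By Markov's inequality, with probability at least $c/\ell$ the exit is at the top and $\tau\le N$.

Up to time $\min(\tau,N)$ we have $|Z_k-Z'_k|=O(N\ell/H)=O(1)$. So on this event $Z$ stays above $m+L/3$, $Z_\tau\in I$ and $W_\tau\ge c$. The martingale property and (b) give (c). □

Since $f$ has mass at least $1/4$ on $[m,m+2]$ and at most $1$ on $[m+L,m+L+1]$, Lemmas 2 and 3(c) imply

$$e^{-C\ell}\le\bar\rho\le C\ell\,e^{\theta\gamma(m+L)}. \tag{5}$$

### 4.3 The rarest state on the optimal path

Define

$$\varphi(a)=\frac{2\sqrt{2\theta}}{3\sigma}\,(1+a_+^2)^{3/4}.$$

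Its derivative is Lipschitz, and $\frac{\sigma^2}2\varphi'(a)^2=\theta a_++O(1)$. We study heights $x\ell$, where $x=x(H)$ satisfies

$$\varphi(x)\ge\tfrac1{10}\log H,\qquad x=o(\ell^2). \tag{6}$$

For $|\lambda|\le2$ and $0\le d\le x$, let $\Psi_{\lambda,d}(y)=\exp(\lambda\varphi(d+y/\ell))$, and write $\Psi_\lambda=\Psi_{\lambda,0}$.

**Lemma 4.** *Uniformly in $\lambda$, $d$ and $-2\le y\le2x\ell$, with $a=(d+y/\ell)_+$,*

$$\log\frac{\tilde{\mathbb E}_y\Psi_{\lambda,d}(Z_1)}{\Psi_{\lambda,d}(y)}=\frac{(\theta\lambda^2+o(1))\,a+O(1)}{\ell^2}.$$

*For $d=0$ and $y<-2$, the left side is zero.*

*Proof.* The step $\Delta=Z_1-y$ is bounded by $2$, and has mean $y/(H-1)$ and variance $\sigma^2+o(1)$. The change in $\log\Psi_{\lambda,d}$ is $s\Delta+O(\ell^{-2})$, where $s=\lambda\varphi'(a)/\ell=O(\sqrt x/\ell)=o(1)$. Now

$$\log\tilde{\mathbb E}e^{s\Delta}=\frac{sy}{H-1}+\Big(\frac{\sigma^2}2+o(1)\Big)s^2,$$

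and the first term is $o((1+a)/\ell^2)$. The last claim holds because $\varphi$ is constant on $(-\infty,0]$. □

**Lemma 5.** *Uniformly for $z\in[x\ell,x\ell+2]$, $\rho(z)=\bar\rho\,e^{-(1+o(1))\varphi(x)}$. Moreover $G(x\ell)=e^{-(1+o(1))\theta x\ell}$.*

*Proof.* Fix $\lambda\in(0,2)$ with $\lambda\ne1$, and then a large $A'$. Start the walk at $z$ and stop it at its exit time $\tau$ from $[A'\ell,2x\ell]$. On this strip $\omega\le e^{-c/\ell^2}$, so optional stopping applies to the processes below.

If $\lambda<1$, then $W_t\Psi_{-\lambda}(Z_t)$ and $W_t\Psi_\lambda(Z_t)$ are supermartingales, by (4) and Lemma 4. Use the first for exits at the bottom and the second for exits at the top. Since $\varphi(2x)/\varphi(x)\to2^{3/2}>2$, we obtain

$$\rho(z)/\bar\rho\le\tilde{\mathbb E}_zW_\tau\le e^{\lambda\varphi(A')-\lambda\varphi(x)}+e^{\lambda\varphi(x+1)-\lambda\varphi(2x)}\le Ce^{-\lambda\varphi(x)}.$$

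If $\lambda>1$, then $W_t\Psi_{-\lambda}(Z_t)$ is a submartingale, so

$$e^{-\lambda\varphi(x+1)}\le\tilde{\mathbb E}_z[W_\tau;\text{ exit at the bottom}]+e^{-\lambda\varphi(2x)}.$$

At a bottom exit $\rho(Z_\tau)\ge c\bar\rho$, by Lemma 3(b) with $A\ge A'$. Hence $\rho(z)\ge c\bar\rho\,e^{-\lambda\varphi(x+1)}$. Letting $\lambda\to1$ proves the first claim.

For the second claim, the upper bound is Lemma 1(b). For the lower bound, integrate $f$ over $[x\ell,x\ell+1]$, and use (5) and $\ell+\varphi(x)=o(x\ell)$. □

The next proposition makes the following picture precise. An excursion to height $x\ell$ costs a factor $e^{-\varphi(x)}$ on the way up and another on the way down, and the chain has about $H/N\approx\ell$ opportunities to make one within the horizon.

**Proposition 2.** *Fix $\eta\in(0,1)$ and assume (6). For every $T$,*

$$\mathbb P\Big(\max_{t\le T}y_t\ge x\ell\Big)\le(\ell+T/N)\,e^{-(2-\eta)\varphi(x)}. \tag{7}$$

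*Moreover,*

$$\mathbb P\Big(|y_0-m|\le2,\ \max_{t\le H}y_t\ge x\ell\Big)\ge\tfrac14\min\big(1,\ \ell e^{-(2+\eta)\varphi(x)}\big). \tag{8}$$

*Proof of (7).* Fix $\lambda<1$ close to $1$, and let $\tau$ be the hitting time of $[x\ell,\infty)$. By Lemmas 2 and 4, there is a constant $C_2$ such that $e^{-C_2t/N}W_t\Psi_\lambda(Z_t)$, stopped at $\tau$, is a supermartingale. Choose $\alpha$ with $e^{C_2}\alpha^{1-\lambda}\le1/2$, and take $I$ from Lemma 3. Let $\zeta$ be the first time in $\{N,2N,\dots\}$ at which the position lies in $I$.

For $y<x\ell$ and $j\ge1$, set

$$e_j=\tilde{\mathbb E}_y[W_\tau;\ (j-1)N<\tau\le jN,\ \tau\le\zeta].$$

The supermartingale gives $e_j\le\Psi_\lambda(y)e^{C_2j-\lambda\varphi(x)}$, and Lemma 3(a) gives $e_j\le C_1\alpha^{j-1}$. The geometric mean of these bounds, with weights $\lambda$ and $1-\lambda$, yields

$$\sum_je_j\le C\Psi_1(y)e^{-\lambda^2\varphi(x)}.$$

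For $\lambda$ close enough to $1$, (3) and Lemma 5 now give

$$\mathbb P_y(\tau\le\zeta,\ \tau<\infty)\le\Psi_1(y)\frac{\bar\rho}{\rho(y)}\,q,\qquad q=e^{-(2-\eta/2)\varphi(x)}. \tag{9}$$

Divide the trajectory of the chain into stages. The first starts at the first time that $y_t\ge m+L$. A stage ends, and the next begins, as soon as the chain lies in $I$ a positive whole number of blocks after the start of the stage.

At most $T/N$ stages other than the first start by time $T$. Each starts in $I$, so it reaches $x\ell$ with conditional probability at most $Cq$, by (9) and Lemma 3(b).

For the first stage there are three cases.

- If $y_0\le m+L$, the stage starts in $[m+L,m+L+1]$. By Lemma 3(c), the bound (9) is at most $C\ell q$.
- Starting points $y_0\in(m+L,x\ell)$ contribute at most $q\bar\rho\int_{m+L}^{x\ell}e^{-\theta\gamma y}\Psi_1(y)\,dy$. The function $\log\Psi_1$ is bounded at $m+L$ and has slope $o(1)$ on this range. By (5), the contribution is at most $C\ell q$.
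- The event $y_0\ge x\ell$ has probability at most $e^{-\theta x\ell}\le q$.

Adding these bounds proves (7).

*Proof of (8).* Take $I$ from Lemma 3 with $\alpha=1/2$. We first bound the success probability of a single attempt.

Fix $\lambda>1$ close to $1$, and let $d$ be a small fixed multiple of $x$, so that $\lambda\varphi(x+d+1)\le(1+\eta/4)\varphi(x)$. Start the walk at $y\in[2\ell,3\ell]$, and let $\tau$ be its exit time from $[\ell,x\ell)$. Since $d\to\infty$, (4) and Lemma 4 show that

$$e^{-\theta dt/\ell^2}\,W_t\,\Psi_{\lambda,d}(Z_t),$$

stopped at $\tau$, is a bounded submartingale. Also $W_\tau\le1$ and $\Psi_{\lambda,d}(y)-\Psi_{\lambda,d}(\ell)\ge1$. Hence

$$\tilde{\mathbb E}_y\big[e^{-\theta d\tau/\ell^2}W_\tau;\text{ exit at the top}\big]\ge e^{-(1+\eta/4)\varphi(x)}.$$

The event $\tau>j_0N$ contributes at most $e^{-\theta dj_0}$ to the left side. For $j_0=\lceil C\sqrt x\rceil$ with $C$ large, this is less than half of the right side.

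By (3), (I) and Lemma 3(b), the chain moves from any point of $I$ into $[2\ell,3\ell]$ in one block with probability at least $c$. Combining these facts with (3) and Lemma 5, we find that from any point of $I$ the chain reaches $x\ell$ within $j_0+1$ blocks with probability at least

$$q'=e^{-(2+\eta/2)\varphi(x)}.$$

Next we count the attempts. Call $k\ge1$ a *visit* if $y_{kN}\in I$. By (3) and Lemma 3(a), the chain started at $y$ has no visit among $1,\dots,j$ with probability at most $2^{-j}\bar\rho/\rho(y)$.

Let $j_1=\lceil\log^3H\rceil$. By (5), the probability that $|y_0-m|\le2$ and the first visit exceeds $j_1$ is at most $C2^{-j_1}\ell e^{\theta L}=o(1)$. Each later gap between visits exceeds $j_1$ with conditional probability at most $C2^{-j_1}$. Lemma 1(a) gives $\mathbb P(|y_0-m|\le2)\ge11/16$. So with probability at least $1/2$, we have $|y_0-m|\le2$ and each of the first $\lceil\ell\rceil$ waits for a visit lasts at most $j_1$ blocks.

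Start an attempt of $j_0+1$ blocks at the first visit, and start each later attempt at the first visit after the previous attempt ends. On the event just described, the first

$$k_0=\Big\lfloor\frac{\ell}{2(j_0+j_1+1)}\Big\rfloor$$

attempts end by time $H$. By (6), $j_0+j_1=o(\ell)$ and $k_0=\ell e^{-o(\varphi(x))}$.

Let $E$ be the event in (8). For $k\le k_0$, let $E_k$ be the event that $|y_0-m|\le2$, that attempt $k$ starts early enough to end by time $H$, and that $x\ell$ has not been reached when it starts. Then $\mathbb P(E_k)\ge1/2-\mathbb P(E)$. The events "$E_k$ holds and attempt $k$ reaches $x\ell$" are disjoint subsets of $E$. The strong Markov property gives

$$\mathbb P(E)\ge k_0q'\,\big(1/2-\mathbb P(E)\big).$$

Hence $\mathbb P(E)\ge\frac14\min(1,k_0q')$, which proves (8). □

## 5 Regret over long horizons

The quantity $\Lambda$ in (1) is related to $\varphi$ as follows. If $\theta x\ell=s\log n$ with $s>0$ fixed and $x\to\infty$, then

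$$2\varphi(x)=(s^{3/2}+o(1))\,\Lambda. \tag{10}$$

If $\log n=o(H)$, then $x=o(\ell^2)$ and $\Lambda=o(\log n)$.

Write $Q_a=Q^*(a)-\bar rH$ for the centered action values. They are i.i.d., and $|Q_a-Y_a|\le1$.

### 5.1 Beam planning

**Theorem 2.** *Under Assumption A, let $\log n=o(H)$ and fix $\eta\in(0,1)$. For $H$ large enough,*

$$\mathbb ER_{\mathcal A_B}(n)\le H^{1/3}e^{-(1-\eta)\Lambda}.$$

*Proof.* The regret of any action is at most $2+2\max_a|Y_a-m|$, which has bounded mean by Lemma 1(a). So we may assume $\Lambda\ge\frac14\log H$.

The algorithm completes a beam of width $w\ge n/(4D_n)=n^{1-o(1)}$. Its depth is at least $T=\lceil H\Lambda^2\rceil$, because $\Lambda=o(\log w)$. If $i_T\in B_T$, the algorithm selects a node with $u$-value at least $u_{i_T}$. Its regret is then at most $H\gamma^T\le He^{-\Lambda^2}$.

Otherwise, let $t\le T$ be the first depth with $i_t\notin B_t$. Then $B_t$ is full, and $u_j\ge u_{i_t}$ for all $j\in B_t$. Since $i_t$ is on the optimal path, $y_t\ge\max_{j\in B_t}Y_j$. Given the rewards down to depth $t$, this is a maximum of $w$ independent copies of $Y$. Therefore

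$$\mathbb P(i_T\notin B_T)\le\mathbb P\Big(\max_{t\le T}y_t\ge x\ell\Big)+Te^{-wG(x\ell)}.$$

Take $\theta x\ell=(1-\eta')\log n$ with $\eta'>0$ small and fixed, so that (6) holds. By Lemma 5, $wG(x\ell)\ge n^{\eta'/2}$, and the last term is negligible. By (7) and (10),

$$\mathbb P(i_T\notin B_T)\le\ell e^{-(1-\eta/2)\Lambda}.$$

Finally, the regret never exceeds $H$. By Lemma 1(a), it exceeds $2\lceil\Lambda^2\rceil+2$ with probability at most $2K\cdot2^{-\Lambda^2}$. Thus

$$\mathbb ER_{\mathcal A_B}(n)\le C\Lambda^2\ell e^{-(1-\eta/2)\Lambda}+CH2^{-\Lambda^2},$$

and the theorem follows. □

**Remark 2.** The proof only needs a width $n^{1-o(1)}$ at each depth up to $T$. It therefore also covers the planning version of SequOOL [BGHV19], which is a beam of width about $n/(t\log n)$ at depth $t$.

### 5.2 A lower bound for every planner

A planner that misses part of the best path through an action remains uncertain about the value of that action. The next lemma turns this uncertainty into regret.

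**Lemma 6.** *There is a constant $c_1>0$ with the following property. Consider any planner with $n\le e^{c_1H}$ expansions. Let $X$ be the event that it expands the node of depth $\lfloor H\rfloor+1$ on the best path through action $1$. If an event $E\subset\{|Y_1-m|\le2\}$ depends only on the subtree below node $1$, then*

$$\mathbb P(R_{\mathcal A}(n)\ge1)\ge c_1\mathbb P(E)-\mathbb P(E\cap X)-e^{-c_1H}.$$

*Proof.* By Lemma 1(c), $G(m+5)\ge c$. By Lemma 1(a), we can then fix $B$ so that

$$E'=\Big\{m+4\le\max_{a\ne1}Q_a\le m+B\Big\}$$

has probability at least $c$. The events $E$ and $E'$ are independent, and $|Q_1-m|\le3$ on $E$. Let $E''=\{Q_1\ge m+B+1\}$. The regret is at least $1$ on each of the two disjoint events

$$E\cap E'\cap\{\mathcal A(n)=1\},\qquad E''\cap E'\cap\{\mathcal A(n)\ne1\}. \tag{11}$$

Condition on the final history $\mathcal H$, including the planner's randomness. Let $\mathcal S$ be the set of frontier nodes of depth at most $H+1$ whose first action is $1$. For $j\in\mathcal S$, define $z_j$ by

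$$u_j+\gamma^{|j|}(z_j+\bar rH)=\bar rH+m-3.$$

On $E\setminus X$, the best path through action $1$ passes through some $j\in\mathcal S$, and this node has $Y_j\ge z_j$. By Proposition 1,

$$\mathbb P(E\setminus X\mid\mathcal H)\le\sum_{j\in\mathcal S}G(z_j).$$

Put $B'=4(B+4)$. Since $\gamma^{|j|}\ge1/4$ on $\mathcal S$, the event $E''$ holds as soon as $Y_j\ge z_j+B'$ for one $j\in\mathcal S$. By Lemma 1(b) and (c), there is $c_2\in(0,1)$ such that $G(z+B')\ge c_2G(z)-e^{-\theta hH}$ for all $z$. The $Y_j$ are conditionally independent and $|\mathcal S|\le Kn$, so

$$\mathbb P(E''\mid\mathcal H)\ge\tfrac12\min\Big(1,\sum_{j\in\mathcal S}G(z_j+B')\Big)\ge\tfrac{c_2}2\,\mathbb P(E\setminus X\mid\mathcal H)-Kne^{-\theta hH}.$$

Given $\mathcal H$, the returned action is fixed, and $E'$ is independent of both $E''$ and $E\setminus X$. Adding the probabilities of the two events in (11) therefore gives

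$$\mathbb P(R_{\mathcal A}(n)\ge1)\ge\tfrac{c_2}2\,\mathbb P\big((E\setminus X)\cap E'\big)-Kne^{-\theta hH}.$$

The probability on the right is at least $c\,\mathbb P(E)-\mathbb P(E\cap X)$. Taking $c_1$ small proves the lemma. □

**Theorem 3.** *Under Assumption A, there is $c_*>0$, depending only on $K$ and the reward law, such that the following holds. Let $\log n=o(H)$ and fix $\eta>0$. For $H$ large enough, every planner satisfies*

$$\mathbb ER_{\mathcal A}(n)\ge c_*\min\big(1,\ H^{1/3}e^{-(1+\eta)\Lambda}\big).$$

*Proof.* We may assume $\eta<1/4$. We may also assume $\Lambda\ge\frac14\log H$: raising $n$ to that level can only help the planner, and it leaves the minimum equal to $1$.

Take $\theta x\ell=(1+\eta')\log n$ with $\eta'>0$ small and fixed. Let $E$ be the event in (8) for the subtree rooted at node $1$. By (8) and (10),

$$\mathbb P(E)\ge\tfrac14\min\big(1,\ \ell e^{-(1+\eta)\Lambda}\big).$$

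On $E\cap X$ the planner has expanded a node $i$ with $Y_i\ge x\ell$. By Proposition 1 and Lemma 1(b),

$$\mathbb P(E\cap X)\le ne^{-\theta x\ell}=n^{-\eta'}.$$

Since $\Lambda=o(\log n)$, both error terms in Lemma 6 are $o(\mathbb P(E))$. The theorem follows with $c_*=c_1/8$. □

**Corollary 1.** *Under Assumption A, let $\epsilon=\epsilon(H)\le c_*/2$ satisfy $\log(1/\epsilon)=o(H)$. The smallest budget $n(\epsilon)$ with which some planner has expected regret at most $\epsilon$ satisfies*

$$\log n(\epsilon)=(1+o(1))\left(\frac{9\theta^2\sigma^2}{32}\,H\,\log^2\frac{H^{1/3}}\epsilon\right)^{1/3}.$$

*Beam planning achieves expected regret at most $\epsilon$ with a budget of this form.*

*Proof.* For small $\eta$, apply Theorem 2 with $\Lambda=(1+2\eta+o(1))\log(H^{1/3}/\epsilon)$, and Theorem 3 with $\Lambda=(1-\eta+o(1))\log(H^{1/3}/\epsilon)$. Both budgets satisfy $\log n=o(H)$. The first gives regret at most $\epsilon$, and the second forces regret greater than $\epsilon$. Solve (1) for $\log n$ and let $\eta\to0$. □

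**Remark 3.** For two actions and uniform rewards, $\theta\approx5.26$ and $\theta^2\sigma^2\approx0.855$. The threshold is then asymptotically $\log n\approx0.30\,H^{1/3}(\log H)^{2/3}$. We make no claim about the accuracy of this formula at moderate horizons.

### 5.3 Optimistic and uniform planning

The optimistic planner of [HM08] expands a frontier node with the largest $b_i=u_i+\gamma^{|i|}H$. The uniform planner expands a frontier node of smallest depth.

**Theorem 4.** *Under Assumption A, there is $c>0$ such that, for $H$ large enough and all $n\le e^{cH}$, optimistic and uniform planning both have expected regret at least $c$. This holds whatever rule they use to select the final action.*

*Proof.* Apply Lemma 6 with $E=\{|Y_1-m|\le2\}$, which has probability at least $11/16$. It suffices to show that, with probability $1-o(1)$, no node of depth $\lfloor H\rfloor+1$ is expanded. For uniform planning this holds whenever $c<\log K$.

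For optimistic planning, Lemma 1(b) shows that every node of that depth has

$$b_i\le H-(1-\bar r)H(1-\gamma^{|i|})+M\le H-(1-\bar r)H/2+M.$$

With probability $1-o(1)$, all these values are less than $H-(1-\bar r)H/3$. On the other hand, every node $j$ has $b_j\ge H-|j|$. So all nodes of depth at most $(1-\bar r)H/3$ must be expanded first. For small $c$, there are more than $e^{cH}$ of them. □

## 6 Conclusions and future works

For i.i.d. rewards with a bounded density and a long horizon, we have identified the best achievable regret exponent at every subexponential budget. The logarithm of the budget needed for a small constant regret is of order $H^{1/3}(\log H)^{2/3}$, and beam search attains the exact leading constant. Optimistic planning needs a logarithm of order at least $H$. Its upper bounds credit every future step with reward $1$, while the best paths earn only about $\bar r$ per step, and this keeps the search near the root.

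Our proofs rely on the independence of distinct subtrees. It remains open what happens when different action sequences lead to the same state, when rewards are correlated through the state, or when transitions are stochastic. Even in the present model, the width of the threshold window and the regret exponent for budgets with $\log n$ proportional to $H$ are not determined here.
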